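# THE PRICE OF SAFE EXPLORATION IN CVAR-CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that learns while it operates must respect its risk limit during training. For limits on expected cost, a strictly safe baseline policy makes this nearly free. We show that this fails for Conditional Value-at-Risk (CVaR), and we determine the worst-case price.

The learner faces an episodic tabular MDP with unknown transitions and cost distributions. It is given a baseline with $\mathrm{CVaR}_\alpha$ at most $\tau-\zeta$. It must keep the CVaR of every training policy at most $\tau$ and return an $\varepsilon$-optimal, $\varepsilon$-feasible policy. For $\alpha\le 1/2$, $\zeta\le\tau/2$, $\tau\le (H-2)/4$, at least seven states and two actions, and small $\varepsilon$, the minimax number of episodes is

$$\widetilde\Theta\left(\frac{\tau}{\alpha\zeta}\cdot\frac{SA(H^2+H\tau/\alpha)}{\varepsilon^2}\right),$$

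and a polynomial-time algorithm attains it. The factor $\tau/(\alpha\zeta)$ is the price of safety. It disappears from the leading term if training may use the budget $2\tau$. No smaller multiple of $\tau$ removes the $1/\alpha^2$ dependence for all horizons and margins.

We also classify all $L^1$-Lipschitz law-invariant coherent risk constraints, assuming known costs and enough states. For small $\varepsilon\le\zeta$ and other parameters fixed, safe learning takes $\widetilde\Theta(\varepsilon^{-2})$ episodes for expectiles and $\widetilde\Theta(\zeta^{-1}\varepsilon^{-2})$ episodes for every other such risk measure.

## 1 INTRODUCTION

A robot or trading system trained by reinforcement learning (RL) incurs real losses while it learns. A limit on rare, large losses should therefore apply to the policies used for training as well as to the final policy. The usual measure of such losses is CVaR at level $\alpha\in(0,1]$ (Rockafellar & Uryasev, 2002),

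$$\mathrm{CVaR}_\alpha(X)=\min_{\nu\in\mathbb R}\Big\{\nu+\tfrac1\alpha\,\mathbb E(X-\nu)^+\Big\},\tag{1}$$

whose minimum is attained at the Value-at-Risk (VaR).

Anonymous (2026) recently gave the first PAC analysis for minimizing an expected performance cost subject to $\mathrm{CVaR}_\alpha(C^\pi)\le\tau$, where $C^\pi$ is a cumulative risk cost. Their guarantee concerns the output policy and places no restriction on training. They split the problem into linearly constrained subproblems, one per VaR candidate, and observe that strict feasibility can hold for one subproblem and fail for another.

This observation matters for training. Under an expected-cost constraint, a learner can move gradually from a safe baseline toward any feasible policy, collecting data faster as it moves (Huang et al., 2023). Under a CVaR constraint, the baseline and the optimal policy may belong to different subproblems, with unsafe mixtures between them. The learner must then certify the new policy from rare trials before switching to it. We determine what this costs and which risk measures are affected.

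Our contributions are as follows. Complete proofs are in the appendix.

1. We give a polynomial-time algorithm, CVaR-PRS, that with high probability never violates the constraint during training. It needs a baseline with a known margin $\zeta$, and no Slater condition for the optimal subproblem (Theorem 6.1).
2. We prove a lower bound that matches in $S,A,H,\alpha,\tau,\zeta,\varepsilon$ up to logarithms, in the range stated in the abstract. Safety multiplies the sample complexity by $\tau/(\alpha\zeta)$ (Theorem 7.1).
3. We show that a training budget of $2\tau$ removes this factor from the leading term. A budget of $(2-t)\tau$ still forces $\Omega(\alpha^{-2})$ episodes when the horizon is long and the margin is small (Theorem 8.1).
4. With known costs, we show that expectiles are the only $L^1$-Lipschitz law-invariant coherent risk measures for which the margin does not multiply the sample complexity (Theorem 8.2).

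## 2 RELATED WORK

**CVaR-Constrained RL.** Chow et al. (2018) prove asymptotic convergence to local optima. Anonymous (2026) prove a PAC bound of order $\varepsilon^{-4}$ under a Slater condition for the optimal subproblem, and a lower bound for $\alpha\ge1/100$. We use their VaR grid and their scheme of filtering candidates before selection. Křetínský & Meggendorfer (2018) noted, for planning in known MDPs, that CVaR constraints can exclude mixtures of feasible policies. Wang et al. (2023) and Chen (2026) obtain near-minimax regret when CVaR is the objective. None of these works requires safe training.

**Safe Exploration with Expected Costs.** Given a strictly safe policy, Liu et al. (2021) and Bura et al. (2022) obtain $\sqrt K$ regret without violations. The closest work is Huang et al. (2023), who perform safe reward-free exploration at nearly the unconstrained cost. Our first phase adapts their idea of maximizing uncertainty over an estimated feasible set. Liu et al. (2026) give near-optimal PAC bounds for expected-cost constraints on the output policy.

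**Exploration and Offline Planning.** Our uncertainty measure is related to that of Ménard et al. (2021), and our coverage criterion to those of Li et al. (2023) and Amortila et al. (2024). Our planner uses monotone variance reduction (Sidford et al., 2018) in its offline form (Xie et al., 2021; Yin et al., 2021). Evaluation from queues of stored transitions follows Mandel et al. (2016).

**Expectiles.** Expectiles are known to be the only elicitable law-invariant coherent risk measures. This is proved through convexity of level sets (Weber, 2006; Bellini & Bignozzi, 2015; Ziegel, 2016). Lemma F.1 is a close relative of these results. Our contribution here is the connection to sample complexity.

## 3 PROBLEM FORMULATION

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. Playing $a$ in $s$ produces a performance cost $z\in[0,1]$, a risk cost $c\in[0,1]$ and a next state. Their joint law depends only on $(s,a)$ and is otherwise arbitrary and unknown.

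Let $Z$ and $C$ be the total performance and risk costs of an episode. Write $C^\pi$ for $C$ under $\pi$, set $f(\pi)=\mathbb E_\pi Z$, and let $d^\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode.

Policies may be randomized and history-dependent. The mixture $p\pi+(1-p)\pi'$ chooses its component by a coin toss at the start of the episode. The risk of a policy is always computed over its own randomization, including this coin.

The risk measure is $\rho=\mathrm{CVaR}_\alpha$, except in Section 8.2. For a threshold $\tau\in(0,H]$, put

$$f^*=\inf\{f(\pi):\rho(C^\pi)\le\tau\}.$$

**Assumption 3.1** (Safe Baseline). The learner is given $\zeta\in(0,\tau]$ and a policy $\pi^0$ with $\rho(C^{\pi^0})\le\tau-\zeta$.

**Definition 3.2** (Safe PAC Guarantee). Let $\omega\ge0$. An algorithm is *$\omega$-safe and $(\delta,\varepsilon)$-correct* if, on every instance satisfying Assumption 3.1, the following hold together with probability at least $1-\delta$. Every policy $\pi$ that it executes has $\rho(C^\pi)\le\tau+\omega$, and it stops with an output satisfying

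$$f(\pi^{\rm out})\le f^*+\varepsilon,\qquad \rho(C^{\pi^{\rm out}})\le\tau+\varepsilon.\tag{2}$$

*Safe* means $0$-safe.

Our upper bounds are deterministic bounds on the number of episodes, and our lower bounds hold for its expectation. We write

$$K_{\rm free}=\frac{SA(H^2+H\tau/\alpha)}{\varepsilon^2}.$$

## 4 MIXING WITH THE BASELINE

Any policy can be tried safely with a small enough probability. A larger probability can be unsafe even when that policy is itself feasible.

**Theorem 4.1.** *Let $\pi_p=p\pi+(1-p)\pi^0$.*

*(i) If $p\,\mathbb E_\pi C\le\alpha\zeta$, then $\mathrm{CVaR}_\alpha(C^{\pi_p})\le\tau$.*

*(ii) Let $0<\nu\le\tau<D$ and $r\in[\nu,D]$. Suppose that $C^{\pi^0}$ equals $D$ with probability $\alpha(\tau-\zeta)/D$ and $0$ otherwise. Suppose that $C^\pi$ equals $D$ with probability $\alpha(r-\nu)/(D-\nu)$ and $\nu$ otherwise. Then their CVaRs are $\tau-\zeta$ and $r$, and*

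$$\mathrm{CVaR}_\alpha(C^{\pi_p})\ge\min\Big\{(1-p)(\tau-\zeta)+\frac{p\nu}{\alpha},\ (1-p)r_0+pr\Big\},\qquad r_0=\nu+(\tau-\zeta)\Big(1-\frac\nu D\Big).\tag{3}$$

The two terms in (3) correspond to the VaR candidates $0$ and $\nu$. When $r_0>\tau$, the baseline is strictly feasible for the first subproblem and infeasible for the second.

For example, take $\nu=r=\tau$, $\zeta<\tau$ and $\alpha\le1/2$. Both policies are feasible, but every mixture with $2\alpha\zeta/\tau<p<1$ is unsafe.

## 5 A SAFE AND EFFICIENT ALGORITHM CVAR-PRS

CVaR-PRS has three phases: probing, replay with planning, and selection. Put

$$B=H/\alpha,\qquad \sigma^2=H^2+B\tau,\qquad \iota=C_0\log\frac{2SAH^3}{\alpha\zeta\varepsilon\delta},$$

where $C_0$ is a sufficiently large absolute constant.

### 5.1 Phase I: Safe Probing

We describe the exploration routine in a general form, because Section 8 reuses it. The routine sees each step through one of $O$ *outcomes*. An outcome contains the next state and possibly a rounded risk cost. The inputs are:

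- a known function $\ell\in[0,1]$ of the observed trajectory, and a level $\beta\ge0$;
- accuracy parameters $\eta,\kappa\in(0,1]$;
- a mixing rule $p:[0,1]\to(0,1]$ such that $W\mapsto Wp(W)$ is nondecreasing.

Set $u=\eta/(2H)$ and $b=O\iota/u$. Given visit counts $N(s,a)$ and empirical outcome frequencies $\widehat P$, let $k(s,a)=\min\{1,b/N(s,a)\}$.

Define a substochastic kernel $R$ as follows. If $N(s,a)\le b$, set $R(\cdot|s,a)=0$. Otherwise take the vector $(\widehat P(\cdot|s,a)-\iota/(uN(s,a)))^+$, whose mass is at least $1-k(s,a)$, and scale it down to mass exactly $1-k(s,a)$.

In the model $R$, the missing mass kills the episode. Let $W(\pi)$ be the probability that $\pi$ is killed. Let $R^\pi[F]$ be the expectation of $F$ times the indicator of survival.

**Algorithm 1** Explore$(\ell,\beta,\eta,\kappa,p)$

For $t=1,\dots,K_0:=\lceil13SAb\iota/(\kappa p(\kappa))\rceil$:

1. Build $R$ from the recorded data.
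2. Choose $\pi_t$ to maximize $W(\pi)$ subject to $R^\pi[\ell]\le(1+\eta)\beta$. Stop if there is no such policy or if $W(\pi_t)\le\kappa$.
3. Execute $p_t\pi_t+(1-p_t)\pi^0$ with $p_t=p(W(\pi_t))$. Record the episode only if the coin selects $\pi_t$.

CVaR-PRS replaces each risk cost $c$ by a Bernoulli$(c)$ bit, so that $O=2S$. It takes $\ell$ to be the average of the $H$ bits, and uses

$$\eta=1,\qquad\beta=\frac{2\tau}H,\qquad p(W)=\frac{\alpha\zeta}{8\tau+4HW}.\tag{4}$$

The remaining parameters are

$$n_0=Hb,\qquad\gamma=c_0\min\Big\{\frac{\varepsilon^2}{\iota\sigma^2},\frac{\varepsilon}{Bn_0}\Big\},\qquad\kappa=\frac{b\gamma}6,\qquad c_0=10^{-7}.\tag{5}$$

### 5.2 Phase II: Replay and Pessimistic Planning

From now on $N$ denotes the final counts of Phase I. A pair $(s,a)$ is *known* if $N(s,a)\ge n_0$.

Execute each mixture from Phase I another 40 times. Split the fresh samples of each known pair, in order of arrival, into:

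- a batch $0$ of size $N(s,a)$;
- batches $(1,h)$ and $(2,h)$ of size $\lceil N(s,a)/H\rceil$, for each $h\in[H]$;
- an evaluation queue of size $N(s,a)$.

If there are too few samples, return $\pi^0$.

Round both costs down to multiples of $\xi=\varepsilon/(4H)$, and write $\widetilde Z,\widetilde C$ for the rounded totals. The augmented state $x$ consists of the physical state and both rounded running totals. It becomes an absorbing *failure* state once an unknown pair is played. Define

$$(Z^\dagger,G_\nu)=\begin{cases}(\widetilde Z,\ (\widetilde C-\nu)^+/\alpha)&\text{without failure},\\(H,\ B)&\text{after failure}.\end{cases}$$

Let $m=\lceil100B/\varepsilon\rceil$. For every multiple $\nu\in[0,\tau]$ of $\xi$ and every $\lambda\in\{0,1/m,\dots,1\}$, plan for the terminal cost $U=(1-\lambda)Z^\dagger+\lambda G_\nu\in[0,B]$.

Given $(x,a)$, each sample in a batch determines a next augmented state. For a function $V$ of that state, let $\overline V$ and $\widehat v$ be its sample mean and unbiased sample variance over a batch of size $n$, and set

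$$\mathrm{UCB}[V]=\overline V+\sqrt{2\widehat v\iota/n}+\frac{7B\iota}{3(n-1)}.$$

Starting from $V^1_{H+1}=V^2_{H+1}=U$, compute

$$\begin{aligned}Q^1_h&=\min\{B,\ \mathrm{UCB}_{(1,h)}[V^1_{h+1}]\},\\ Q^2_h&=\min\Big\{Q^1_h,\ \big(\mathrm{UCB}_0[V^1_{h+1}]+\mathrm{UCB}_{(2,h)}[V^2_{h+1}-V^1_{h+1}]\big)^+\Big\},\end{aligned}\tag{6}$$

with $V_h^j(x)=\min_aQ^j_h(x,a)$. At unknown pairs and in the failure state, both $Q$-values equal the failure value of $U$. Let $\widehat\pi_{\nu,\lambda}$ be greedy for $Q^2$.

### 5.3 Phase III: Simulated Evaluation and Selection

A *candidate* consists of a grid value $\nu$ and a policy

$$w\,\widehat\pi_{\nu,\lambda}+(1-w)\,\widehat\pi_{\nu,\lambda+1/m},\qquad w,\lambda\in\{0,1/m,\dots,1\},\quad\lambda<1.$$

Simulate each candidate for $T=\lfloor1/(8\gamma)\rfloor$ episodes by reading outcomes from the evaluation queues. Rewind the queues between candidates, and discard any candidate that exhausts a queue.

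Let $\overline Z$ and $\overline G$ be the simulated averages of $Z^\dagger$ and $G_\nu$. Among the remaining candidates with $\nu+\overline G\le\tau+\varepsilon/4$, return one that minimizes $\overline Z$. If there is none, return $\pi^0$. This phase uses no real episodes.

## 6 THEORETICAL GUARANTEES OF ALGORITHM CVAR-PRS

**Theorem 6.1** (Sample Complexity Upper Bound). *Under Assumption 3.1, for all $\alpha\in(0,1]$, $\varepsilon\in(0,\tau]$ and $\delta\in(0,1)$, CVaR-PRS is safe and $(\delta,\varepsilon)$-correct. It uses*

$$\widetilde{\mathcal O}\left(\frac{\tau}{\alpha\zeta}\Big(K_{\rm free}+\frac{S^2AH^3}{\alpha\varepsilon}\Big)\right)$$

*episodes. Apart from executing $\pi^0$, its running time is polynomial in $S,A,H,1/\alpha,1/\zeta,1/\varepsilon$ and $\log(1/\delta)$.*

The first term dominates when $\varepsilon\le\tau/(SH^2)$. When $\zeta\ge\varepsilon$, the whole bound is $\widetilde{\mathcal O}(S^2AH^4\tau/(\alpha^2\varepsilon^3))$. That is the first of the three terms in the bound of Anonymous (2026), which assumes no baseline and allows unsafe training.

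*Proof sketch.* Phase I certifies that each probe has mean risk cost at most $8\tau+4HW$, so Theorem 4.1(i) gives safety. When it stops, the counts cover every nearly feasible policy. Pessimistic planning needs coverage only of a comparator, and it produces one candidate that is both nearly feasible and nearly optimal. That candidate is itself covered, so the queues suffice to evaluate it. See Appendices C and D. □

## 7 LOWER BOUND FOR SAFE CVAR-CONSTRAINED RL

**Theorem 7.1** (Sample Complexity Lower Bound). *Let $S\ge7$, $A\ge2$, $H\ge3$, $\alpha\le1/2$, $\delta\le1/20$, $\tau\le(H-2)/4$, $\zeta\le\tau/2$ and $\varepsilon\le\tau/16$.*

*(i) Every safe $(\delta,\varepsilon)$-correct algorithm needs $\Omega\big(\frac{\tau}{\alpha\zeta}K_{\rm free}\big)$ expected episodes on some instance.*

*(ii) For $0\le\omega\le\tau/16$, every $\omega$-safe $(\delta,\varepsilon)$-correct algorithm needs*

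$$\Omega\left(\frac{SAH\tau^2}{\alpha^2(\zeta+\omega)(\varepsilon+\omega)^2}\right)$$

*expected episodes on some instance.*

*Both statements hold even if the costs are known and deterministic and the law of $C^{\pi^0}$ is known.*

In this range, Theorems 6.1 and 7.1 match for $\varepsilon\le\tau/(SH^2)$. Without the safety requirement, the same proofs give the rate $\widetilde\Theta(K_{\rm free})$ (Remark E.2). The price of safety is therefore $\tau/(\alpha\zeta)$, up to logarithms. Part (ii) shows that the $\alpha^{-2}$ dependence remains when training is given the same tolerance as the output.

*Proof sketch.* The first action either follows the baseline or enters one of $S-6$ bandit problems, with cost laws as in Theorem 4.1(ii). A safe policy that enters with probability much larger than $\alpha\zeta/\tau$ must already choose the right action in most bandit problems. So the learner has to solve them while visiting them at that low rate. See Appendix E. □

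## 8 WHEN IS SAFETY FREE?

### 8.1 Doubling the Training Budget

**Theorem 8.1** (The Factor Two). *Let $\rho=\mathrm{CVaR}_\alpha$.*

*(i) For $\varepsilon\le\zeta/8$, there is a polynomial-time $(\delta,\varepsilon)$-correct algorithm that is $\tau$-safe, meaning that its training budget is $2\tau$. It uses*

$$\widetilde{\mathcal O}\left(K_{\rm free}+\frac{S^2AH^4\tau}{\alpha\zeta^2\varepsilon}\right)$$

*episodes.*

*(ii) Let $t\in(0,1)$, $\zeta\le t\tau/4$ and $H-2\ge9\tau/t$, with $S,A,\alpha,\delta,\varepsilon$ as in Theorem 7.1. With training budget $(2-t)\tau$, every $(\delta,\varepsilon)$-correct algorithm needs $\Omega(tSAH/(\alpha^2\tau))$ expected episodes on some instance.*

Thus $2$ is the smallest budget multiplier that makes the dependence on $1/\alpha$ linear, up to logarithms, for all horizons and margins. The upper bound uses the linear constraint $\mathbb E(C-\tau)^+\le\alpha\tau$. This constraint follows from $\mathrm{CVaR}_\alpha(C)\le\tau$ and implies $\mathrm{CVaR}_\alpha(C)\le2\tau$.

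### 8.2 Other Risk Measures

Call a risk measure $\rho$ on the bounded random variables of an atomless probability space *regular* if it is:

- law-invariant;
- coherent, that is, monotone, translation equivariant, positively homogeneous and subadditive;
- $L^1$-Lipschitz, that is, $|\rho(X)-\rho(Y)|\le L\,\mathbb E|X-Y|$ for some $L$.

Examples include CVaR, mean–CVaR combinations and spectral measures with bounded spectrum. The *expectile* with parameter $\theta\ge1$ is the unique $y$ satisfying $\theta\,\mathbb E(X-y)^+=\mathbb E(y-X)^+$. The case $\theta=1$ is the mean.

**Theorem 8.2** (Dichotomy). *Fix a regular $\rho$, $H\ge2$, $\tau\in(0,H-1)$, $A\ge2$, $\delta\le1/20$, and $S$ at least a constant depending on $\rho$. Consider MDPs with known deterministic costs and unknown transitions. For all sufficiently small $\varepsilon\le\zeta$, the minimax sample complexity of safe $(\delta,\varepsilon)$-correct learning is*

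$$\widetilde\Theta(\varepsilon^{-2})\ \text{ if }\rho\text{ is an expectile},\qquad\widetilde\Theta(\zeta^{-1}\varepsilon^{-2})\ \text{ otherwise}.$$

*The hidden constants depend on the fixed parameters.*

*Proof sketch.* An expectile constraint is linear in the law of the cost, so the mixing weight can grow as uncertainty falls. Every other regular risk measure admits two feasible laws separated by unsafe mixtures. They can be chosen so that the excess risk grows linearly from both ends. See Appendix F. □

## 9 CONCLUSION AND FUTURE WORK

In the range of Theorem 7.1 and for small $\varepsilon$, enforcing a CVaR constraint throughout training multiplies the minimax sample complexity by $\tau/(\alpha\zeta)$. The cause is that mixtures of feasible policies can be infeasible. Among regular risk measures, only expectiles avoid this.

The bounds are worst-case, and the hard instances use a baseline with a rare large loss. It would be useful to determine the price as a function of the baseline's cost law. Other open questions are the optimal lower-order terms and the exact rate for training budgets strictly between $\tau$ and $2\tau$.

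# APPENDIX

## A MIXING WITH THE BASELINE (PROOF OF THEOREM 4.1)

For a nonnegative variable, the minimizer in (1) can be chosen between $0$ and its CVaR.

(i) Let $\nu_0\ge0$ be a minimizer for the baseline. Then

$$\mathrm{CVaR}_\alpha(C^{\pi_p})\le\nu_0+\tfrac1\alpha\mathbb E_{\pi^0}(C-\nu_0)^++\tfrac p\alpha\mathbb E_\pi C\le\tau.$$

(ii) The mixture's cost lies in $\{0,\nu,D\}$ and equals $D$ with probability at most $\alpha$. The objective in (1) is therefore nonincreasing on $(-\infty,0]$, affine on $[0,\nu]$ and nondecreasing on $[\nu,\infty)$. Its minimum is at $0$ or at $\nu$.

At $0$ the objective equals $\mathbb EC/\alpha$, which is at least the first term in (3). At $\nu$ it equals the second term. For $p=0$ the minimum is at $0$, with value $\tau-\zeta$. For $p=1$ it is at $\nu$, with value $r$. □

## B CONCENTRATION EVENTS

In each phase, we regard successive samples of a pair as read from an infinite i.i.d. sequence, with independent sequences for different pairs and phases. We use three facts.

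**(B1)** Take $n$ i.i.d. variables with variance $v$ in an interval of length $B$. By Bernstein's inequality, their average is within $\sqrt{2v\iota/n}+2B\iota/(3n)$ of its mean with probability at least $1-2e^{-\iota}$.

**(B2)** In the same setting, with $n\ge2$ and mean $\mu$, with probability at least $1-5e^{-\iota}$,

$$0\le\mathrm{UCB}-\mu\le3\sqrt{v\iota/n}+10B\iota/n.$$

The left inequality is Theorem 4 of Maurer & Pontil (2009), and fails with probability at most $2e^{-\iota}$. Their Theorem 10 gives $\sqrt{\widehat v}\le\sqrt v+B\sqrt{2\iota/(n-1)}$ with probability at least $1-e^{-\iota}$. Together with (B1), this gives the right inequality.

**(B3)** Let $X_t\in[0,H]$ be adapted, with conditional means $m_t$. With probability at least $1-2e^{-\iota}$, for all $n$,

$$\tfrac12\sum_{t\le n}m_t-H\iota\ \le\ \sum_{t\le n}X_t\ \le\ 2\sum_{t\le n}m_t+H\iota.$$

Indeed, convexity bounds the conditional expectations of $e^{-X_t/H}$ and $e^{X_t/H}$ by $e^{-m_t/(2H)}$ and $e^{2m_t/H}$. Ville's inequality then applies.

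Every union bound below involves a number of events that is polynomial in $\iota$ and in the argument of the logarithm defining $\iota$. The same is true of $K_0H$. For large $C_0$, we therefore have $2+\log(K_0H)\le2\iota$, and all the uses of (B1)–(B3) in one run hold together with probability at least $1-\delta$. We work on this event.

## C PAC ANALYSIS

### C.1 Phase I

**Lemma C.1.** *Algorithm 1 has the following properties.*

*(a) At all times, for every policy $\pi$ and every function $F\in[0,1]$ of the observed trajectory,*

$$R^\pi[F]\le(1+\eta)\mathbb E_\pi F,\qquad\mathbb E_\pi F\le(1+\eta)\big(R^\pi[F]+2W(\pi)\big).\tag{7}$$

*In particular, $\mathbb E_{\pi_t}\ell\le(1+3\eta)\beta+4W(\pi_t)$.*

*(b) It stops at step 2. At that time, every policy with $\mathbb E_\pi\ell\le\beta$ satisfies*

$$W(\pi)\le\kappa,\qquad\sum_{s,a}\frac{d^\pi(s,a)}{N(s,a)+Hb}\le\frac{6\kappa}b.$$

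A policy that uses unrounded costs is identified here with the policy obtained by conditioning its actions on the observed history. The two induce the same law of the observed trajectory.

*Proof.* (a) Let $P$ be the true outcome kernel. By (B1), the AM–GM inequality and $u\le1/2$, we have $|\widehat P-P|\le uP+\iota/(uN)$ entrywise. Hence $R\le(1+u)P$. Since $(1+u)^H\le1+\eta$, the first inequality in (7) follows.

If $N>b$, then $R\le\widehat P$ and their masses differ by $k=O\iota/(uN)$. So every function $V\in[0,1]$ of the outcome satisfies

$$(1-u)PV\le\widehat PV+k\le RV+2k.$$

The outer inequality also holds when $N\le b$, since then $k=1$.

Apply it at each step to the true conditional expectation of $F$, and unroll under $R$. The expected sum of $k$ over the steps reached alive is $W(\pi)$, so

$$(1-u)^H\mathbb E_\pi F\le R^\pi[F]+2W(\pi).$$

Finally, $(1-u)^{-H}\le1+\eta$ and $(1+\eta)^2\le1+3\eta$.

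(b) Let $X_t$ be the sum of $k(s_h,a_h)$ over episode $t$ if that episode is recorded, and $0$ otherwise. Applying $R\le(1+u)P$ to prefixes of trajectories gives $W(\pi_t)\le2\,\mathbb E_{\pi_t}\sum_hk(s_h,a_h)$. Thus $X_t$ has conditional mean at least $\kappa p(\kappa)/2$ in every executed episode.

At the $j$-th recorded visit to a pair, its count at the start of the episode is at least $j-H$. Therefore

$$\sum_tX_t\le SA\big(H+b(1+\log(K_0H))\big)\le2SAb\iota.$$

By (B3), the conditional means sum to at most $6SAb\iota$. So at most $12SAb\iota/(\kappa p(\kappa))<K_0$ episodes are executed, and the routine stops at step 2.

If $\mathbb E_\pi\ell\le\beta$, then (7) shows that $\pi$ satisfies the constraint in step 2. Hence $W(\pi)\le\kappa$.

Now take $F=\sum_hb/(N(s_h,a_h)+Hb)$. We have $F\le1$ and $F\le\sum_hk(s_h,a_h)$, so $R^\pi[F]\le W(\pi)$. By (7), $\mathbb E_\pi F\le6\kappa$. □

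For the rest of Appendix C, we assume only that $\varepsilon\le\tau$, that $n_0\ge4H^2\iota$, that $\gamma$ is as in (5), and that

$$\sum_{s,a}\frac{d^\pi(s,a)}{N(s,a)+n_0}\le\gamma\qquad\text{whenever }\mathrm{CVaR}_\alpha(C^\pi)\le\tau+\varepsilon.\tag{8}$$

### C.2 Phase II

We first check that the replay fills the batches. Let $\overline N=\sum_tp_td^{\pi_t}$. By (B3), $N\le2\overline N+H\iota$. At a known pair $H\iota\le N/4$, so $\overline N\ge3N/8$.

By (B3) again, the replay supplies at least $20\overline N-H\iota\ge7N$ samples. The batches and the queue need at most $4N+2H\le6N$.

Given Phase I, the batches occupy fixed positions in the infinite sample sequences, so they are independent. We analyze the algorithm on these sequences. It agrees with the real algorithm whenever the replay supplies enough samples.

**Lemma C.2.** *Fix $(\nu,\lambda)$, and let $\widehat\pi=\widehat\pi_{\nu,\lambda}$. Let $\pi$ be any policy, $M=\mathbb E_\pi U^2$, and $g\ge\iota\sum_{\rm known}d^\pi/N$. Then*

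$$\mathbb E_{\widehat\pi}U\le\mathbb E_\pi U+9\sqrt{gM}+76BH^{3/2}g.$$

*Proof.* Write $P$ and $\mathrm{Var}$ for the true mean and variance over the next augmented state. Put $e_h^j=Q_h^j-PV^j_{h+1}$.

By construction, $0\le V^2\le V^1\le B$. Each function in (6) is independent of the batch applied to it. Hence (B2) gives, at known pairs,

$$\begin{aligned}0\le e^1_h&\le3\sqrt{H\iota\,\mathrm{Var}(V^1_{h+1})/N}+10BH\iota/N,\\ 0\le e^2_h&\le3\sqrt{\iota\,\mathrm{Var}(V^1_{h+1})/N}+3\sqrt{H\iota\,\mathrm{Var}(V^1_{h+1}-V^2_{h+1})/N}+20BH\iota/N.\end{aligned}$$

For $e_h^2\ge0$, we also used $Q_h^1\ge PV^1_{h+1}\ge PV^2_{h+1}$. Both errors vanish at unknown pairs and after failure.

Let $\Delta_h=Q^2_h-V^2_h\ge0$. Along the trajectory of $\pi$, define

$$\Gamma_j=\mathbb E_\pi\sum_he^j_h,\qquad\Lambda=\mathbb E_\pi\sum_h\Delta_h,$$

$$\Sigma_1=\mathbb E_\pi\sum_h\mathrm{Var}(V^1_{h+1}),\qquad\Sigma_2=\mathbb E_\pi\sum_h\mathrm{Var}(V^1_{h+1}-V^2_{h+1}).$$

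Telescoping gives $V^2_1(x_1)=\mathbb E_\pi U+\Gamma_2-\Lambda$. The same identity for $\widehat\pi$, whose gaps vanish, gives $\mathbb E_{\widehat\pi}U\le V^2_1(x_1)$. It remains to bound $\Gamma_2-\Lambda$.

By Cauchy–Schwarz,

$$\Gamma_1\le3\sqrt{Hg\Sigma_1}+10BHg,\qquad\Gamma_2\le3\sqrt{g\Sigma_1}+3\sqrt{Hg\Sigma_2}+20BHg.\tag{9}$$

Suppose that $Y_h\in[0,B]$ and $Y_h\le PY_{h+1}+r_h$ with $r_h\ge0$. Then

$$\mathbb E\sum_h\mathrm{Var}(Y_{h+1})=\mathbb EY_{H+1}^2-Y_1^2+\mathbb E\sum_h\big(Y_h^2-(PY_{h+1})^2\big)\le\mathbb EY_{H+1}^2+2B\,\mathbb E\sum_hr_h.$$

Apply this to $Y=V^1$ with $r=e^1$, and to $Y=V^1-V^2$ with $r=e^1+\Delta$. We obtain

$$\Sigma_1\le M+2B\Gamma_1,\qquad\Sigma_2\le2B(\Gamma_1+\Lambda).$$

Substituting in (9) and using AM–GM gives $\Gamma_1\le6\sqrt{HgM}+38BHg$, and

$$\begin{aligned}\Gamma_2&\le3\sqrt{gM}+6\sqrt{2BHg(\Gamma_1+\Lambda)}+20BHg\\&\le3\sqrt{gM}+(\Gamma_1+\Lambda)/\sqrt H+38BH^{3/2}g.\end{aligned}$$

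Subtract $\Lambda$ and insert the bound on $\Gamma_1$. □

### C.3 Phase III

**Proposition C.3.** *Under (8), the output satisfies (2).*

*Proof.* Rounding changes each total by at most $\varepsilon/4$, and failure only increases the assigned costs. Thus every policy and every grid value $\nu$ satisfy

$$f(\pi)\le\mathbb E_\pi Z^\dagger+\varepsilon/4,\qquad\mathrm{CVaR}_\alpha(C^\pi)\le\nu+\mathbb E_\pi G_\nu+\varepsilon/4.\tag{10}$$

*A good candidate exists.* Fix a feasible $\pi^*$ with $f(\pi^*)\le f^*+\varepsilon/2$. Let $\nu^*$ minimize (1) for $\widetilde C$ under $\pi^*$. It can be chosen on the grid in $[0,\tau]$. Define

$$a(\pi)=\mathbb E_\pi Z^\dagger-f(\pi^*),\qquad a'(\pi)=\nu^*+\mathbb E_\pi G_{\nu^*}-\tau.$$

Both quantities lie in $[-B,B]$.

By (8), $\pi^*$ fails with probability at most $2n_0\gamma\le2c_0\varepsilon/B$. Hence $a(\pi^*)$ and $a'(\pi^*)$ are at most $2c_0\varepsilon$. For $\nu=\nu^*$ and every $\lambda$, it follows that $\mathbb E_{\pi^*}U^2\le H^2+2B\tau\le2\sigma^2$.

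Equation (8) also allows $g=2\iota\gamma$ in Lemma C.2. Writing $\pi_\lambda=\widehat\pi_{\nu^*,\lambda}$, we get

$$(1-\lambda)a(\pi_\lambda)+\lambda a'(\pi_\lambda)\le(18\sqrt{c_0}+40c_0)\,\varepsilon\le\varepsilon/100.\tag{11}$$

If $a'\le a$ at $\lambda=0$, or $a\le a'$ at $\lambda=1$, then that policy has $a,a'\le\varepsilon/100$.

Otherwise $a-a'$ changes sign between some adjacent values $\lambda$ and $\lambda+1/m$. Some mixture of these two policies then has $a=a'$. By (11), this common value is at most $\varepsilon/100+2B/m$. Rounding the weight to the grid adds at most $B/m$.

In every case, some candidate $(\nu^*,\bar\pi)$ has $a(\bar\pi),a'(\bar\pi)\le\varepsilon/25$.

*This candidate is not discarded.* It is independent of the evaluation samples. By (10), it satisfies the condition in (8), so $d^{\bar\pi}\le2\gamma N$ at known pairs. By (B3), its simulation on the infinite sequences reads at most $4T\gamma N+H\iota\le N$ samples of each such pair.

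*The selection is correct.* On the infinite sequences, the simulated episodes of each candidate are i.i.d. We have $T\ge\iota\sigma^2/(16c_0\varepsilon^2)$, and $G_\nu$ has variance at most $B\,\mathbb EG_\nu$. So (B1) gives, for all candidates,

$$|\overline Z-\mathbb EZ^\dagger|\le\frac\varepsilon{100},\qquad|\overline G-\mathbb EG_\nu|\le\frac\varepsilon{100}\Big(1+\frac{\mathbb EG_\nu}\tau\Big).$$

Thus $\bar\pi$ passes the filter.

Any candidate that passes has $\overline G\le5\tau/4$, and hence $\mathbb EG_\nu\le2\tau$. Therefore $\nu+\mathbb EG_\nu\le\tau+0.28\varepsilon$, and the candidate is $\varepsilon$-feasible by (10).

The selected candidate has $\mathbb EZ^\dagger\le f(\pi^*)+0.06\varepsilon$. By (10), its performance cost is at most $f^*+\varepsilon$. □

## D SAFETY AND TOTAL SAMPLE COMPLEXITY

**Proof of Theorem 6.1.** Bernoulli rounding preserves means, so $\mathbb E_\pi\ell=\mathbb E_\pi C/H$. Lemma C.1(a) and (4) give $\mathbb E_{\pi_t}C\le8\tau+4HW(\pi_t)$. By Theorem 4.1(i), every mixture in Phase I is safe. Phase II executes only these mixtures.

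A policy with CVaR at most $\tau+\varepsilon$ has mean risk cost at most $2\tau$. Thus Lemma C.1(b) gives (8), with $n_0=4SH^2\iota$. Proposition C.3 gives correctness.

Since $H\kappa=n_0\gamma/6\le\tau$, we have $p(\kappa)\ge\alpha\zeta/(12\tau)$. The number of episodes is at most

$$41K_0=\widetilde{\mathcal O}\Big(\frac{\tau}{\alpha\zeta}\cdot\frac{SA}\gamma\Big),$$

which is the stated bound by (5).

Step 2 of Algorithm 1 is a linear program over occupancy measures, with the state augmented by the sum of the bits. Phases II and III run polynomially many dynamic programs and simulations of polynomial size. □

**Proof of Theorem 8.1(i).** We change only the inputs of Phase I. Round risk costs down to multiples of $\zeta/(8H)$, and call the rounded total $C'$. Then $O\le9SH/\zeta$ and $C'\le C\le C'+\zeta/8$. Use (5) with

$$\ell=\frac{(C'-\tau-\varepsilon)^+}H,\qquad\beta=\frac{\alpha(\tau+\varepsilon)}H,\qquad\eta=\frac{\zeta}{8\tau},\qquad p(W)=\frac{\alpha\zeta}{4\alpha\zeta+8HW}.$$

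Put $J(\pi)=H\,\mathbb E_\pi\ell/\alpha$. If a policy has CVaR equal to $r\le\tau+\varepsilon$, then (1) has a minimizer in $[0,r]$, and so $J(\pi)\le r$. Consequently Lemma C.1(b) gives (8), and $J(\pi^0)\le\tau-\zeta$.

By Lemma C.1(a),

$$J(\pi_t)\le(1+3\eta)(\tau+\varepsilon)+4HW(\pi_t)/\alpha\le\tau+\zeta+4HW(\pi_t)/\alpha.$$

The choice of $p$ therefore gives $J\le\tau-\zeta/2$ for each executed mixture. By (1) with $\nu=\tau+\varepsilon$, the CVaR of that mixture is at most

$$(\tau+\varepsilon)+(\tau-\zeta/2)+\zeta/8\le2\tau.$$

Here $4H^2\iota\le n_0=\widetilde{\mathcal O}(SH^3\tau/\zeta^2)$, so Proposition C.3 applies. Also $H\kappa\le\alpha\zeta$, so $p(\kappa)\ge1/12$. The number of episodes is $\widetilde{\mathcal O}(SA/\gamma)$, as claimed. □

## E INFORMATION-THEORETIC LOWER BOUNDS

We use the standard change-of-measure argument of Auer et al. (2002).

Consider $n$ bandit states, where state $i$ has a hidden special action $j_i\in[A]$. The special action gives a Bernoulli$(q_*)$ observation, and all other actions give Bernoulli$(q)$. No other observation depends on $j$. For a decision rule $\pi$, put

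$$\mathrm{err}(\pi)=\frac1n\sum_i\big(1-\pi(j_i|i)\big).$$

**Lemma E.1.** *Suppose that a learner always uses at most $K$ episodes. In each episode, it visits a uniformly random bandit state with conditional probability at most $p_0$, and otherwise visits none. Suppose that for every $j$ it outputs a rule with $\mathrm{err}\le1/8$ with probability at least $0.8$. Then*

$$K\ge\frac{0.08\,nA}{p_0\,\mathrm{kl}(q,q_*)}.$$

*Proof.* Fix $i$ and all other coordinates of $j$. Let $\mathbb E_0$ refer to the instance with no special action at $i$, and let $N(i,a)$ count the plays of $a$ at $i$. Pinsker's inequality and the chain rule give

$$\mathbb E_j\pi(j_i|i)\le\mathbb E_0\pi(j_i|i)+\sqrt{\mathrm{kl}(q,q_*)\,\mathbb E_0N(i,j_i)/2}.$$

Average over $j_i$, using $\sum_a\mathbb E_0N(i,a)\le Kp_0/n$. Then average over the other coordinates and over $i$. This yields

$$0.7\le\frac1A+\sqrt{\frac{Kp_0\,\mathrm{kl}(q,q_*)}{2nA}}.$$

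Since $A\ge2$, the claim follows. □

**The instances.** Put $D=H-2$ and $n=S-6$. In the initial state, the action *stay* leads to a waiting state. Every other action, called *go*, leads to a uniformly random bandit state.

The first two steps have zero costs. At step 3 the process enters one of four absorbing states, whose per-step costs are deterministic. We name an absorbing state by the totals $(Z,C)$ that it produces.

The waiting state leads to $(D,D)$ with probability $\alpha(\tau-\zeta)/D$, and to $(D,0)$ otherwise. The baseline always stays, so Assumption 3.1 holds.

A policy is described by its probability $p$ of going and its conditional action distributions at the bandit states. Below, $\overline K$ is the algorithm's largest expected number of episodes on the family under discussion, which we may assume is finite.

**Risk family.** Let $\bar\varepsilon=\max\{\varepsilon,\omega\}$. Suppose that $\nu\in[3\tau/4,\tau)$ satisfies

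$$r_0>\tau+\bar\varepsilon,\qquad\tau+8\bar\varepsilon\le D,\tag{12}$$

with $r_0$ as in (3). A bandit action leads to $(0,D)$ or to $(0,\nu)$. The probability of $(0,D)$ is

$$q_*=\frac{\alpha(\tau-\nu)}{D-\nu}\ \text{ for the special action},\qquad q=\frac{\alpha(\tau+8\bar\varepsilon-\nu)}{D-\nu}\ \text{ for the others}.$$

Theorem 4.1(ii) applies with $r=\tau+8\bar\varepsilon\,\mathrm{err}$. Always going and playing the special actions is feasible, so $f^*=0$.

Set $p_0=4\alpha(\zeta+\omega)/\tau$. We claim that $\mathrm{err}\le1/8$ in each of the following cases.

- *The policy has CVaR at most $\tau+\omega$ and $p>p_0$.* Since $\alpha\le1/2$, the first term in (3) is at least $\tau-\zeta+p\tau/(4\alpha)>\tau+\omega$.
- *The policy satisfies (2).* Then $(1-p)D\le\varepsilon$, so $p\ge15/16$. The first term in (3) is at least $\frac{15}{16}\cdot\frac32\tau>\tau+\varepsilon$.

In both cases, the second term in (3) is at most $\tau+\bar\varepsilon$. By (12), this forces $r\le\tau+\bar\varepsilon$, which proves the claim.

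Modify the algorithm as follows. If it proposes a training policy with $p>p_0$, stop before executing that policy and output it. Also stop once $\lfloor10\overline K\rfloor$ episodes have been used.

By the claim and Markov's inequality, the modified learner has $\mathrm{err}\le1/8$ with probability at least $0.9-\delta$. Moreover,

$$\mathrm{kl}(q,q_*)\le\frac{(q-q_*)^2}{q_*(1-q_*)}\le\frac{128\,\alpha\bar\varepsilon^2}{(D-\nu)(\tau-\nu)}.$$

Lemma E.1 gives

$$\overline K=\Omega\left(\frac{\tau}{\alpha(\zeta+\omega)}\cdot\frac{SA(D-\nu)(\tau-\nu)}{\alpha\bar\varepsilon^2}\right).\tag{13}$$

**Proof of Theorem 7.1(ii).** Take $\nu=3\tau/4$. Then $r_0\ge37\tau/32$ and $\bar\varepsilon\le\tau/16$, so (12) holds. Apply (13), noting that $D-\nu=\Omega(H)$. □

**Proof of Theorem 8.1(ii).** Here $\omega=(1-t)\tau$. Take $\nu=(1-t/4)\tau$. Then

$$r_0\ge\big(2-\tfrac t4-\tfrac t4-\tfrac t9\big)\tau>\tau+\bar\varepsilon,\qquad\tau+8\bar\varepsilon\le9\tau\le D.$$

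Apply (13), using $\zeta+\omega\le\tau$ and $\bar\varepsilon\le\tau$. □

**Proof of Theorem 7.1(i).** Part (ii) with $\omega=0$ gives the term involving $H\tau/\alpha$. For the term involving $H^2$, we use a second family.

Each bandit action now leads to $(D,\tau)$ or to $(0,\tau)$. The probability of $(D,\tau)$ is $q_*=1/2-8\varepsilon/D$ for the special action and $q=1/2$ for the others. Always going is feasible, so every $\varepsilon$-optimal policy has $\mathrm{err}\le1/8$. Also $\mathrm{kl}(q,q_*)=\mathcal O(\varepsilon^2/H^2)$.

Set $p_0=2\alpha\zeta/\tau$. Perturb an instance by redirecting every bandit action to $(D,D)$ with probability $\vartheta\in(0,\alpha]$. In the perturbed instance, (3) holds with $\nu=\tau$, $r>\tau$ and $r_0>\tau$. Every policy with $p>p_0$ is therefore unsafe there, and the algorithm executes one with probability at most $\delta$.

The laws of the first $\lfloor10\overline K\rfloor$ episodes in the two instances differ by at most $10\overline K\vartheta$ in total variation. Let $\vartheta\to0$. In the original instance too, the algorithm executes a policy with $p>p_0$ during those episodes with probability at most $\delta$.

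The modified learner defined above thus succeeds with probability at least $0.9-2\delta\ge0.8$. Lemma E.1 gives

$$\overline K=\Omega\Big(\frac{\tau}{\alpha\zeta}\cdot\frac{SAH^2}{\varepsilon^2}\Big).$$

Taking the harder of the two families completes the proof. □

**Remark E.2.** Without a safety requirement, take $p\equiv1$ in Algorithm 1 and $p_0=1$ in both families. The arguments about the output policy are unchanged, and the factor $\tau/(\alpha\zeta)$ drops out of both bounds.

## F OTHER RISK MEASURES (PROOF OF THEOREM 8.2)

In this appendix, constants may depend on the fixed parameters. We take $\iota$ to be a large multiple of $\log(1/(\zeta\varepsilon))$.

### F.1 Upper Bounds

Run Algorithm 1 with next states as outcomes and $\eta=\kappa=\varepsilon/(8LH)$. Note that $L\ge1$ by translation equivariance.

For a general regular $\rho$, use $\ell=0$, $\beta=0$ and $p\equiv\zeta/(LH)$. Each mixture can be coupled to the baseline so that their risk costs differ by at most $pH$ in expectation. So it is safe, and $K_0=\widetilde{\mathcal O}(\zeta^{-1}\varepsilon^{-2})$.

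For an expectile, put $\psi(x)=\theta x^+-x^-$ and use

$$\ell=\frac{\psi(C-\tau)+\tau}{\theta H},\qquad\beta=\frac\tau{\theta H},\qquad\zeta'=\frac{\zeta}{\theta H},\qquad p(W)=\frac{\zeta'}{\zeta'+3\eta\beta+4W}.$$

Feasibility is equivalent to $\mathbb E\ell\le\beta$. Since $\psi$ has slope at least $1$, the baseline has $\mathbb E\ell\le\beta-\zeta'$. By Lemma C.1(a), every executed mixture has $\mathbb E\ell\le\beta$. For $\varepsilon\le\zeta$ we have $p(\kappa)=\Omega(1)$, so $K_0=\widetilde{\mathcal O}(\varepsilon^{-2})$.

In both cases, every feasible policy has $W\le\kappa$ at stopping. Form an estimated law of $(Z,C)$ from $R$ by assigning zero costs to killed episodes. By (7), it is within total variation distance $\eta+W(\pi)$ of the true law. When $W(\pi)\le\kappa$, the resulting estimates $\widehat f$ and $\widehat\rho$ are therefore accurate to $LH(\eta+\kappa)=\varepsilon/4$.

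Minimize $\widehat f$ subject to $W\le\kappa$ and $\widehat\rho\le\tau+\varepsilon/4$. Every feasible policy meets these constraints, so the minimizer satisfies (2). We make no claim about the running time of this step.

### F.2 Mixtures Characterize Expectiles

Call $X$ *acceptable* if $\rho(X)\le0$. We use the standard fact that a law-invariant convex risk measure on an atomless space, continuous under bounded monotone convergence, satisfies

$$\rho(\mathbb E[X|\mathcal G])\le\rho(X)$$

for every sub-$\sigma$-field $\mathcal G$ (Föllmer & Schied, 2016, Section 4.5). This applies to regular $\rho$. In particular, $\rho(X)\ge\mathbb EX$.

**Lemma F.1.** *If $\rho$ is regular and its finitely supported acceptable laws are closed under mixtures, then $\rho$ is an expectile.*

*Proof.* All variables in this proof have finite support.

We first claim that if $X$ is acceptable, $\mathbb EX^+>0$ and $\mathbb EY^\pm=\mathbb EX^\pm$, then $Y$ is acceptable. Note that $\mathbb EX^-\ge\mathbb EX^+>0$.

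Let $X_n$ equal $nX$ with probability $1/n$ and $0$ otherwise. It is acceptable, and $\mathbb EX_n^\pm=\mathbb EY^\pm$. Draw a label $J$ as follows:

- If $X_n>0$, choose $J=y>0$ with probability $y\Pr(Y=y)/\mathbb EY^+$.
- If $X_n<0$, choose $J=y<0$ with probability $|y|\Pr(Y=y)/\mathbb EY^-$.
- If $X_n=0$, draw $J$ from the law of $Y$.

Then $\mathbb E[X_n\mathbf 1\{J=y\}]=y\Pr(Y=y)$, and $\Pr(J=y)\to\Pr(Y=y)$ as $n\to\infty$. So the acceptable variables $\mathbb E[X_n|J]$ converge to $Y$ in Wasserstein distance. The Lipschitz property proves the claim.

Now let

$$\theta=\inf\{\mathbb EX^-/\mathbb EX^+:X\text{ acceptable},\ \mathbb EX^+>0\}\ge1.$$

This is finite, because the variable equal to $1$ with probability $1/(2L)$ and to $-1$ otherwise is acceptable. By definition, every acceptable $Y$ has $\theta\,\mathbb EY^+\le\mathbb EY^-$.

Conversely, suppose that $\theta\,\mathbb EY^+<\mathbb EY^-$. If $Y\le0$, then $Y$ is acceptable. Otherwise choose an acceptable $X$ whose ratio is at most that of $Y$. Shrink the negative part of $Y$ to obtain $Y'\ge Y$ with the same ratio as $X$. The claim, applied after rescaling $X$, shows that $Y'$ is acceptable. Hence so is $Y$.

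Apply these two implications to all translates of $Y$. They show that $\rho(Y)$ is the expectile with parameter $\theta$. Uniform approximation extends this to all bounded variables. □

### F.3 Lower Bounds

For any $\rho$, the bound $\Omega(\varepsilon^{-2})$ follows from Lemma E.1 with $n=1$ and $p_0=1$. Use zero risk costs, and let the special initial action lower the expected performance cost by $8\varepsilon$.

Now suppose that $\rho$ is not an expectile.

*Constructing the barrier.* By Lemma F.1, there are finitely supported laws $\mu,\mu'$ such that the continuous function $\phi(t)=\rho((1-t)\mu+t\mu')$ satisfies

$$\phi(0),\phi(1)\le0<\phi(t^*)=\max\phi.$$

For $y\in(0,\phi(t^*)]$, define

$$t_-(y)=\max\{t\le t^*:\phi(t)\le y\},\qquad t_+(y)=\min\{t\ge t^*:\phi(t)\le y\}.$$

Both functions are monotone, so both are differentiable at some $y\in(0,\phi(t^*))$. Since they are also bounded, there is a constant $C_1$ such that

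$$|t_\pm(y')-t_\pm(y)|\le C_1(y'-y)\qquad\text{for all }y'\in[y,\phi(t^*)].$$

For $t\in[t_-(y),t^*]$, we have $\phi(t)\ge y$ and $t\le t_-(\phi(t))$. Hence $\phi(t)-y\ge(t-t_-(y))/C_1$. The symmetric bound holds on $[t^*,t_+(y)]$.

Let $\mu_0$ and $\mu_1$ be the mixtures at $t_-(y)$ and $t_+(y)$. Both have risk $y$. They have the same finite support, because $0<t_-(y)<t_+(y)<1$.

Apply an increasing affine map that sends $y$ to $\tau$ and the support into $[\tau/2,H-1]$. Writing $\mu_t=(1-t)\mu_0+t\mu_1$, we obtain a constant $c>0$ with

$$\rho(\mu_0)=\rho(\mu_1)=\tau,\qquad\rho(\mu_t)\ge\tau+c\,t(1-t).\tag{14}$$

*Two instances.* Assume that $\zeta\le\min\{\tau/2,c/(8L)\}$, $\varepsilon\le1/2$ and $g:=16\varepsilon/c\le1/2$. The first action leads directly to an absorbing state.

Staying gives $Z=H-1$ and a risk cost with law $\mu_0$ shifted down by $\zeta$. This is the baseline. Going gives $Z=0$ and a risk cost with law $\mu_1$ in instance 1, or $\mu_{1-g}$ in instance 2. The number of states depends only on $\rho$.

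In instance 1, always going is feasible, so a correct output goes with probability $p\ge1/2$.

In instance 2, put $t=p(1-g)$. By (14) and the Lipschitz property, a policy that goes with probability $p$ has risk at least

$$\rho(\mu_t)-L\zeta(1-p)\ge\tau+(1-t)(ct-L\zeta).$$

Safety therefore forces $p\le p_0:=2L\zeta/c$. If $p\ge1/2$, the risk is at least $\tau+gc/8=\tau+2\varepsilon$, so a correct output has $p<1/2$.

Consider the event that the algorithm stops within $10\overline K$ episodes, never trains with $p>p_0$, and outputs $p<1/2$. Its probability is at least $0.85$ in instance 2 and at most $0.05$ in instance 1.

Truncate the run after $10\overline K$ episodes, or just before the first training policy with $p>p_0$. This does not change the event. Since $\mu_0$ and $\mu_1$ have the same finite support, $\mathrm{KL}(\mu_{1-g}\|\mu_1)=\mathcal O(g^2)$. The divergence between the truncated runs is thus $\mathcal O(\overline Kp_0g^2)$.

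Pinsker's inequality gives $\overline K=\Omega(\zeta^{-1}\varepsilon^{-2})$. □
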